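# Dichotomies for Sparse Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the complexity of finding a Nash equilibrium of a sparse bimatrix game, a problem that amounts to finding a nontrivial solution of a sparse linear complementarity problem. Suppose that the nonzero payoffs come from a fixed set $W$, that the payoff of each pure strategy depends on at most $r$ strategies of the opponent, and that each pure strategy affects at most $c$ of them, where $r$ and $c$ are fixed. The problem is PPAD-complete if $W$ contains a positive number and either $\min(r,c)\ge3$, or $\min(r,c)=2$ and $|W|\ge2$. In all other cases it is solvable in polynomial time. Thus two nonzero entries per row and column suffice for hardness, even with payoffs in $\{0,1,2\}$ or $\{0,\pm1\}$. Every hard case stays hard for well-supported equilibria of $N\times N$ games with error of order $1/N$, which is best possible for bounded payoffs. We prove a second dichotomy for games assembled from a fixed family of bounded nondegenerate blocks and three elementary blocks: the problem is polynomial if every block polytope is a product of simplices, and PPAD-complete otherwise. We also show that planar games with payoffs in $\{0,1,\pm2\}$ are PPAD-complete.

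## 1 Introduction

A *bimatrix game* is a pair $(A,B)$ of rational $m\times n$ matrices. A *Nash equilibrium* is a pair $(x,y)$ of probability vectors such that

$$x_i>0\ \Rightarrow\ (Ay)_i=\max_k (Ay)_k,\qquad y_j>0\ \Rightarrow\ (B^\top x)_j=\max_k (B^\top x)_k. \tag{1}$$

An equilibrium always exists, and finding one is PPAD-complete [4, 6, 12]. After scaling, (1) is an instance of the *linear complementarity problem* LCP$(M,q)$, which asks for $w,z\ge0$ with $w-Mz=q$ and $w^\top z=0$.

Sumita, Kakimura and Makino [13] studied the LCP with few nonzero entries per row, citing sparse games as one motivation. They showed that two entries per row make the LCP NP-hard. They also gave a polynomial-time algorithm when $M$ is *sign-balanced*, that is, when no row has two nonzero entries of the same sign. Their hardness result is about deciding whether a solution exists, so it does not apply to games.

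A game is *$k$-sparse* if every row and column of $A$ and $B$ has at most $k$ nonzero entries, and *win-lose* if its payoffs are 0 and 1. Chen, Deng and Teng [3] proved that 10-sparse games are PPAD-complete, and Liu and Sheng [10] proved the same for win-lose games of logarithmic sparsity. Recently, Batziou, Fearnley, Ghosh and Savani [2] obtained hardness for 3-sparse win-lose games. On the other side, 2-sparse win-lose games are solvable in polynomial time [3, 5]. These results leave open 2-sparse games with other payoffs, as well as games whose rows and columns obey different bounds.

Let $W$ be a nonempty set of nonzero rationals, and let $r,c$ be positive integers. We write $\mathcal G(W,r,c)$ for the class of games in which $A$ and $B^\top$ have their entries in $W\cup\{0\}$, with at most $r$ nonzero entries per row and at most $c$ per column. Our first result determines the complexity of all these classes.

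**Theorem 1.** *Finding a Nash equilibrium in $\mathcal G(W,r,c)$ is PPAD-complete if $W$ contains a positive number and*

1. *$|W|\ge2$ and $\min(r,c)\ge2$, or*
2. *$|W|=1$ and $\min(r,c)\ge3$.*

*In every other case it can be done in polynomial time.*

Table 1: Complexity of $\mathcal G(W,r,c)$.

| $\min(r,c)$ | 1 | 2 | $\ge3$ |
|---|---|---|---|
| $W$ has no positive element | P | P | P |
| $W$ is one positive number | P | P for $r\le2$ [3, 5]; **P for $c\le2$** | PPAD-complete [2] |
| any other $W$ | P | **PPAD-complete** | PPAD-complete |

So the tractability of 2-sparse win-lose games is lost as soon as any third payoff value is admitted. Case 2 is due to [2]; we give a short proof because it also yields the next theorem. In all our hard instances $B$ is a multiple of the identity matrix.

A pair $(x,y)$ is an *$\varepsilon$-equilibrium* if neither player can gain more than $\varepsilon$ by deviating. It is an *$\varepsilon$-well-supported equilibrium* if the equalities in (1) hold up to an additive error $\varepsilon$.

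**Theorem 2.** *For each PPAD-complete class in Theorem 1, there is a constant $\kappa>0$ such that finding a $(\kappa/N)$-well-supported equilibrium of an $N\times N$ game in the class is PPAD-hard. For every fixed $\gamma>0$, so is finding an $N^{-1-\gamma}$-equilibrium.*

Both exponents are optimal for bounded payoffs unless PPAD is solvable in polynomial time. Indeed, if the payoffs lie in $[-L,L]$, then the uniform strategies form a $(2rL/N)$-well-supported equilibrium, an observation of Teng reported in [7]. For well-supported equilibria, the reduction of [2] reaches error of order $1/N$ for 3-sparse games with payoffs in $\{0,1,2,8\}$, and of order $N^{-17}$ for win-lose games.

We next ask which local structures cause hardness. For a matrix $Q$, put $P(Q)=\{z\mid z\ge0,\ Qz\le\mathbf 1\}$. Row $i$ is *tight* at $z$ if $(Qz)_i=1$. We call a rational matrix $Q$ a *block* if $P(Q)$ is bounded and nondegenerate, the latter meaning that no $z\in P(Q)$ has more tight rows than positive coordinates. For example,

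$$Q_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad Q_2=\begin{pmatrix}3&0\\2&2\\0&3\end{pmatrix}$$

are blocks, whose polytopes are a quadrilateral and a pentagon. For a family $\mathcal F$ of blocks, let $\mathcal G(\mathcal F)$ consist of the games in which each of $A$ and $B^\top$ is, up to permutations of rows and columns, a direct sum of members of $\mathcal F$ and of three *elementary blocks*: $(1)$, $(1\ \ 1)$ and a zero row.

**Theorem 3.** *If $P(Q)$ is combinatorially a product of simplices for every $Q\in\mathcal F$, then a Nash equilibrium in $\mathcal G(\mathcal F)$ can be found in polynomial time. Otherwise the problem is PPAD-complete.*

Finally, the *graph* of a game has the pure strategies as vertices, with row $i$ adjacent to column $j$ if $A_{ij}\neq0$ or $B_{ij}\ne0$. Win-lose games with a planar graph are solvable in polynomial time [1]. With other payoffs, it is NP-complete to decide whether a planar game has a uniform equilibrium [9]. We show that finding any equilibrium is hard.

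**Theorem 4.** *Finding a Nash equilibrium is PPAD-complete for 2-sparse games with payoffs in $\{0,1,\pm2\}$ whose graph is planar and has maximum degree three.*

All hardness results come from one reduction. As in [2], we start from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [8]. We do not pass through polymatrix games, and we never ask the probabilities to carry numerical values. Instead, we encode the circuit in the *support* of an equilibrium, using two kinds of gates called switches and merges. Each hardness proof then comes down to finding one small matrix that acts as a switch.

Section 2 relates games to the LCP and recalls two known theorems. Section 3 gives the algorithms for Theorem 1. Section 4 introduces switching networks, and Section 5 uses them to complete the proofs of Theorems 1 and 2. Sections 6 and 7 prove Theorems 3 and 4.

## 2 Games and sparse LCP

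### 2.1 Nonzero solutions

For a square matrix $C$, a solution of LCP$(-C,\mathbf 1)$ is a vector $z\in P(C)$ such that row $i$ is tight whenever $z_i>0$. The zero vector is always a solution. For $\delta\ge0$, we call $z\in P(C)$ a *$\delta$-solution for $C$* if

$$\min\{z_i,\ 1-(Cz)_i\}\le\delta\ \text{ for all } i,\qquad \max_i\,(Cz)_i\ge1-\delta .$$

The 0-solutions are exactly the nonzero solutions.

With a game $(A,B)$ we associate the matrix

$$C_{A,B}=\begin{pmatrix}0&A\\B^\top&0\end{pmatrix}.$$

If $z=(x,y)$ is a 0-solution for $C_{A,B}$, then both $x$ and $y$ are nonzero, and normalizing them gives an equilibrium. In the opposite direction we use the *imitation game* $(C,I)$, for which see [11].

**Lemma 1.** *Let $C$ be a square matrix of order $n$ with $P(C)\subseteq[0,R]^n$, where $R\ge1$, and let $0<\delta<1$. A $\delta$-solution for $C$ can be computed in polynomial time from either of the following:*

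(a) *an $\varepsilon$-well-supported equilibrium of $(C,I)$ with $\varepsilon\le\delta/(Rn)$;*

(b) *an $\varepsilon$-equilibrium of $(C',I)$ with $\varepsilon\le\delta/(4RnN)$, where $C'$ is a direct sum of copies of $C$ and has order $N$.*

*Proof.* In case (a), put $C'=C$ and $N=n$. Let $(x,y)$ be the given pair, $\mu=\max_i x_i\ge1/N$, and $\nu=\max_i(C'y)_i$. Since $P(C')$ is bounded, $\nu>0$. The vector $z=y/\nu$ lies in $P(C')$ and has a tight row. From $z\le R\mathbf 1$ we get $\nu\ge1/(RN)$.

(a) If $y_i>0$, then $x_i\ge\mu-\varepsilon>0$, and hence $(Cy)_i\ge\nu-\varepsilon\ge(1-\delta)\nu$. So $z$ is a $\delta$-solution.

(b) The equilibrium conditions say that

$$\sum_i x_i\bigl(\nu-(C'y)_i\bigr)\le\varepsilon,\qquad \sum_i y_i(\mu-x_i)\le\varepsilon, \tag{2}$$

and all terms are nonnegative. Call an index $i$ *low* if $(C'z)_i<1-\delta$, and *bad* if it is low and $z_i>\delta$. Note that $\varepsilon/(\delta\nu)\le1/(4n)$. A bad index contributes at least $\delta\nu x_i+\delta\nu(\mu-x_i)=\delta\nu\mu$ to the two sums together. Hence there are at most $1/(2n\mu)$ bad indices.

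By the first inequality of (2), $x$ gives the low indices total probability at most $1/4$. So at least $3/(4\mu)$ indices are not low, and they meet at least $3/(4n\mu)$ copies of $C$. One of these copies has no bad index, and the restriction of $z$ to it is a $\delta$-solution. □

### 2.2 Two known results

**Theorem 5** ([13]). *A sign-balanced LCP of order $n$ can be solved, or shown to have no solution, in $\mathrm O(n^3\log n)$ time.*

An instance of *Pure-Circuit* consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to give every node $v$ a value $\chi(v)\in\{0,1,\bot\}$ so that the following conditions hold.

- For a NOR gate with inputs $u,v$ and output $w$: if $\chi(u)=\chi(v)=0$ then $\chi(w)=1$, and if $\chi(u)=1$ or $\chi(v)=1$ then $\chi(w)=0$.
- For a PURIFY gate with input $u$ and outputs $v,w$: at most one of $v,w$ has value $\bot$, and if $\chi(u)\ne\bot$ then $\chi(v)=\chi(w)=\chi(u)$.

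**Theorem 6** ([8]). *Pure-Circuit is PPAD-complete.*

Finding an equilibrium of a bimatrix game is in PPAD [12], so only hardness needs proof in our completeness results.

## 3 Algorithms for the tractable cases

In this section we prove the polynomial-time half of Theorem 1. There are three cases: $W$ has no positive element, $\min(r,c)=1$, or the game is win-lose with $\min(r,c)\le2$.

**Lemma 2.** *If $W$ has no positive element, then $\mathcal G(W,r,c)$ is solvable in polynomial time.*

*Proof.* The matrices $A$ and $B$ together have at most $(r+c)\min(m,n)$ nonzero entries. If $\max(m,n)>r+c$, some cell $(i,j)$ has $A_{ij}=B_{ij}=0$, and it is a pure equilibrium. Otherwise the game has bounded size, and we enumerate supports and solve a linear program for each. □

The next lemma covers $\min(r,c)=1$, since a matrix with one nonzero entry per row is sign-balanced.

**Lemma 3.** *A Nash equilibrium can be found in polynomial time if $C=C_{A,B}$ is sign-balanced, or if it has at most one nonzero entry per column.*

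*Proof.* Let $L\ge1$ bound the absolute values of the payoffs, and put $\eta=1/((m+n)L)$. Choose $\sigma,\tau\in\{0,\pm1\}$, a strategy $i_0$ of the row player, and a strategy $j_0$ of the column player. With $q=(\sigma\mathbf 1,\tau\mathbf 1)$, consider the system

$$z\ge0,\quad z_{i_0}\ge\eta,\quad z_{j_0}\ge\eta,\quad Cz\le q,\quad z^\top(q-Cz)=0. \tag{3}$$

Normalizing the two parts of a solution gives an equilibrium. Conversely, take an equilibrium $(x,y)$, and divide each of $x$ and $y$ by the absolute value of the opponent's payoff, unless that payoff is zero. The result solves (3) when $\sigma,\tau$ are the signs of the payoffs and $i_0,j_0$ are most probable strategies. It therefore suffices to solve the $9mn$ systems (3).

Suppose that $C$ is sign-balanced. Write the two bounds $z_{i_0},z_{j_0}\ge\eta$ as new rows, whose complementary variables have zero columns and can be set to zero. Then (3) is a sign-balanced LCP, and Theorem 5 applies.

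Suppose that $C$ has at most one nonzero entry per column. Start with $Z=\emptyset$. While there is an $i\notin Z$ such that $(Cz)_i=q_i$ cannot be satisfied together with the lower bounds and $z_Z=0$, add $i$ to $Z$. By induction, every solution of (3) vanishes on $Z$. At the end, solve the linear system consisting of the lower bounds, $z_Z=0$, $Cz\le q$, and $(Cz)_i=q_i$ for $i\notin Z$. Any feasible point solves (3). If (3) is solvable, then the condition on each single row is compatible with the bounds and $z_Z=0$. Different rows involve disjoint sets of variables, so the whole system is feasible. □

It remains to treat win-lose games. We first remove the zero columns of $C_{A,B}$. Suppose that column $j$ of $A$ is zero. If $B_{ij}=1$ for some $i$, then $(i,j)$ is a pure equilibrium. If not, strategy $j$ always earns zero. We then delete it, or, if it is the only column, return any pure strategy pair. Zero rows of $B$ are treated in the same way.

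The following recursive algorithm takes a square 0/1 matrix $C$ with no zero column, in which either all rows or all columns have at most two ones.

**Algorithm 1**

**Step 1.** If every row has at least two ones, return $\frac12\mathbf 1$. Otherwise choose a row $i$ with at most one 1.

**Step 2.** If row $i$ is zero, or if its 1 lies in a column containing another 1, delete row $i$ and column $i$. Solve the smaller instance, set $z_i=0$, and return $z$.

**Step 3.** Now some entry $C_{ij}$ is the only 1 in its row and in its column. If $i=j$, return the $i$th unit vector. Otherwise delete row $i$ and column $j$, give row $j$ the index $i$, and solve the smaller instance. Set $z_j=1$ if $z_i>0$ and $z_j=0$ if not, and return $z$.

**Lemma 4.** *Algorithm 1 finds a 0-solution for $C$ in polynomial time.*

*Proof.* The smaller instances are nonempty, have no zero column, and keep the sparsity bound. If Step 1 returns, every row has exactly two ones; under the column bound this follows by counting the ones. So all rows are tight at $\frac12\mathbf 1$.

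In Step 2, the deleted inequality is trivial or is implied by a remaining row, and $z_i=0$ gives complementarity at $i$.

In Step 3, the case $i=j$ is clear. If $i\neq j$, the variable $z_j$ occurs only in row $i$, which is tight when $z_i>0$. If $z_j>0$, then $z_i>0$, so row $j$ is tight by complementarity in the smaller instance. □

Lemmas 2–4 prove the polynomial-time half of Theorem 1.

## 4 Switching networks

### 4.1 Closed sets

A *network* consists of *lines* and *gates*. Every line is an output of exactly one gate and an input of exactly one gate. A gate is either a *merge*, with two inputs and one output, or a *switch*, with inputs $s,t$ and outputs $s',t',d$. We call $d$ the *diversion* of the switch. A set $S$ of lines is *closed* if the following hold at every gate.

- **(N1)** If the output of a merge is in $S$, then so is at least one of its inputs.
- **(N2)** At a switch, $s'\in S$ implies $s\in S$, $\ t'\in S$ implies $t\in S$, and $d\in S$ implies $s,t\in S$.
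- **(N3)** At a switch, $s'$ and $t'$ are not both in $S$.

**Theorem 7.** *From a Pure-Circuit instance one can construct in polynomial time a network of linear size, any nonempty closed set of which yields a solution of the instance in polynomial time.*

*Proof.* We first define a digraph $D$ on the nodes of the instance, with one extra vertex for each PURIFY gate. A NOR gate with inputs $u,v$ and output $w$ gives the arcs $(u,w)$ and $(v,w)$. A PURIFY gate $g$ with input $u$ and outputs $v,w$ gives the arcs $(u,g)$, $(g,v)$ and $(g,w)$. There are no loops, and every in-degree is one or two.

It suffices to assign values $\chi(v)\in\{0,1,\bot\}$ to the vertices so that:

1. if all in-neighbors of $v$ have value 0, then $\chi(v)=1$;
2. if some in-neighbor of $v$ has value 1, then $\chi(v)=0$;
3. there is an injective map $\pi$ sending each vertex of value $\bot$ to one of its in-neighbors.

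Indeed, conditions 1 and 2 satisfy the NOR gates, and make each PURIFY gate copy an input 0 or 1 by negating it twice. The two outputs of a PURIFY gate $g$ have $g$ as their only in-neighbor, so by condition 3 they do not both have value $\bot$.

Number the vertices $1,\dots,n$, and create one switch for each arc $e$, with diversion $d_e$. Each vertex $v$ has a *track*, which is a sequence of lines starting with a line $p_v$. The track passes first through the switches of the arcs entering $v$, each time from $s$ to $s'$. It then passes through the switches of the arcs leaving $v$, each time from $t$ to $t'$. Let $q_v$ be the line just after the switches of the entering arcs, and let $\ell_v$ be the last line of the track; these two may coincide. Join $\ell_v$ and the diversions of the arcs entering $v$ by one or two merges, whose final output is $p_{v+1}$. Here $p_{n+1}=p_1$.

Let $S$ be a nonempty closed set. By (N2), $S$ meets every track in an initial segment. Every line lies on the track of some $v$, or is the diversion of an arc entering some $v$, or joins the two merges of some $v$. In each case, if the line is in $S$, then $p_v\in S$. Thus $S$ contains some $p_v$. Moreover, by (N1), $p_{v+1}\in S$ implies

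$$\ell_v\in S,\quad\text{or}\quad d_e\in S\ \text{ for some arc } e \text{ entering } v, \tag{4}$$

which in turn implies $p_v\in S$. Going around the cycle, we see that (4) holds for every $v$.

Put $\chi(v)=1$ if $\ell_v\in S$, put $\chi(v)=0$ if $q_v\notin S$, and put $\chi(v)=\bot$ otherwise.

Consider an arc $e=(u,v)$. If $\chi(u)=0$, the input $t$ of its switch is not in $S$, so $d_e\notin S$. Together with (4), this gives condition 1. If $\chi(u)=1$, the output $t'$ of its switch is in $S$. By (N3) the output $s'$ is not, so $q_v\notin S$. This gives condition 2.

Finally, let $\chi(v)=\bot$. By (4) there is an arc $e=(u,v)$ with $d_e\in S$, and we set $\pi(v)=u$. At the switch of $e$ we have $t\in S$ by (N2). We also have $s'\in S$, because $q_v\in S$, and hence $t'\notin S$ by (N3). So the initial segment of $S$ on the track of $u$ ends at this very switch. Therefore $u$ determines $e$, and $\pi$ is injective. □

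A cyclic chain of implications that forces many strategies into the support, as for the lines $p_v$, also appears in [2].

### 4.2 Switch gadgets

Let $Q$ be a rational matrix with $P(Q)$ bounded. Suppose that two of its columns are named $s,t$, three of its rows are named $s',t',d$, and the other columns are paired bijectively with the other rows. A point $z\in P(Q)$ is *consistent* if, for each paired column $j$ with $z_j>0$, the row paired with $j$ is tight. We call $Q$ a *switch gadget* if every consistent $z$ satisfies the following.

- **(G1)** If $s'$ is tight then $z_s>0$. If $t'$ is tight then $z_t>0$. If $d$ is tight then $z_s>0$ and $z_t>0$.
- **(G2)** The rows $s'$ and $t'$ are not both tight.
- **(G3)** If $z_s=z_t=0$, then $z=0$.

The *matrix of a network* with respect to $Q$ is the direct sum of a copy of $Q$ for each switch and a copy of $(1\ \ 1)$ for each merge. A line corresponds to a row of the gate it leaves and to a column of the gate it enters, and we give this row and column the same index. We do the same for each paired row and column inside a copy of $Q$. The result is a square matrix.

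**Lemma 5.** *For every switch gadget $Q$ there is a rational $\delta\in(0,1/3)$ with the following property. If $C$ is the matrix of any network and $z$ is a $\delta$-solution for $C$, then the lines $i$ with $z_i>\delta$ form a nonempty closed set.*

*Proof.* Call a row *$\delta$-tight* if its value is at least $1-\delta$. Call $z\in P(Q)$ *$\delta$-consistent* if, for each paired column $j$, either $z_j\le\delta$ or the row paired with $j$ is $\delta$-tight. We claim that, for all sufficiently small $\delta$, every $\delta$-consistent point satisfies

- (G1) and (G2), with "$\delta$-tight" for "tight" and "$>\delta$" for "$>0$", and
- $z_s>\delta$ or $z_t>\delta$, whenever some row is $\delta$-tight.

These are finitely many implications. If the claim fails, one of them is violated by points $z^{(k)}$ for a sequence $\delta_k\to0$. Since $P(Q)$ is compact, these points have a limit point $z$. Both $\delta$-consistency and the violations are expressed by non-strict inequalities. Hence $z$ is consistent, and it violates (G1) or (G2), or has a tight row while $z_s=z_t=0$. The last case contradicts (G3), so the claim holds.

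Fix such a $\delta<1/3$. A $\delta$-solution is $\delta$-consistent on every copy of $Q$, and the row of every line $i$ with $z_i>\delta$ is $\delta$-tight. The claim therefore gives (N2) and (N3). If the row of a merge is $\delta$-tight, its two variables sum to more than $2\delta$, which gives (N1). Finally, some row of $C$ is $\delta$-tight, so its gate has an input $i$ with $z_i>\delta$. □

**Theorem 8.** *Fix a switch gadget $Q$ and a rational $a>0$. Consider the $N\times N$ games $(aC,aI)$, where $C$ is the matrix of a network with respect to $Q$. For these games it is PPAD-hard to find a $(\kappa/N)$-well-supported equilibrium for some constant $\kappa>0$, and to find an $N^{-1-\gamma}$-equilibrium for every fixed $\gamma>0$. In particular, finding an exact equilibrium is PPAD-hard.*

*Proof.* Take $\delta$ from Lemma 5, and a constant $R\ge1$ bounding the coordinates on $P(Q)$. Let $C$, of order $n$, be the matrix of the network in Theorem 7. By Lemma 5 and Theorem 7, a $\delta$-solution for $C$ solves the Pure-Circuit instance. Lemma 1(a) gives the first assertion with $\kappa=a\delta/R$.

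For the second, take enough disjoint copies of the network that the order $N$ of the resulting matrix satisfies $N^\gamma\ge4Rn/(a\delta)$. Polynomially many copies suffice, and Lemma 1(b) applies. □

## 5 PPAD-hardness for sparse games

By Theorem 8, it remains to construct sparse switch gadgets with prescribed entries.

**Lemma 6.** *For every rational $\theta<1$ with $\theta\ne0$, the matrix*

$$Q_\theta=\begin{pmatrix}1&0&0&0\\ \theta&1&0&0\\0&\theta&1&0\\0&0&1&\theta\\0&0&0&1\end{pmatrix}$$

*is a switch gadget for a suitable naming and pairing of its rows and columns.*

*Proof.* On $P(Q_\theta)$ we have $z_1,z_4\le1$ and $z_2,z_3\le1+|\theta|$, so it is bounded. In both cases below, $s$ is column 1, $s'$ is row 3, and $d$ is row 4. Let $z$ be consistent.

*Case 1: $0<\theta<1$.* Let $t$ be column 4 and $t'$ be row 5. Pair column 2 with row 1, and column 3 with row 2. Then $z_2>0$ implies $z_1=1$. If $z_3>0$, then $z_2=1-\theta z_1>0$, and hence $z_1=1$ and $z_2=1-\theta$. This proves (G3).

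Suppose that row 3 or row 4 is tight. Since $z_2,z_4\le1$ and $\theta<1$, we have $z_3>0$. Thus $z_1=1$, and row 3 reads

$$z_3\le1-\theta+\theta^2<1.$$

In particular, row 4 can be tight only if $z_4>0$. If row 5 is tight, then $z_4=1$. This proves (G1). If rows 3 and 5 were both tight, row 4 would have value $1+\theta^2>1$. This proves (G2).

*Case 2: $\theta<0$.* Let $t$ be column 2 and $t'$ be row 2. Pair column 4 with row 1, and column 3 with row 5. Then $z_3>0$ implies $z_4=1$, and $z_4>0$ implies $z_1=1$. This proves (G3).

If row 3 or row 4 is tight, then $z_3\ge1$, so $z_1=z_4=1$. If row 4 is tight, then moreover $z_3=1-\theta$, and row 3 gives $z_2\ge1$. If row 2 is tight, then $z_2\geq1$ as well. This proves (G1). If rows 2 and 3 were both tight, we would have $z_2=1-\theta$ and $z_3=1-\theta+\theta^2$, and row 4 would have value $1+\theta^2>1$. This proves (G2). □

For win-lose games we imitate larger coefficients by forcing several variables to be equal. This device is also used in the column simulations of [2].

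**Lemma 7.** *There is a switch gadget with entries in $\{0,1\}$ and at most three ones in each row and column.*

*Proof.* The columns are $h_0,h_1,h_2,h_3,g_0,g_1,g_2$, with $s=h_0$ and $t=g_0$. The five rows

$$h_0+h_1,\quad h_0+h_2,\quad h_0+h_3,\quad g_0+g_1,\quad g_0+g_2$$

are paired with the columns $h_2,h_3,h_1,g_2,g_1$, respectively. The three named rows are

$$s':\ h_1+h_2+h_3,\qquad d:\ h_1+h_2+g_1,\qquad t':\ g_1+g_2.$$

Take a consistent point. If $h_2>0$, then $h_0+h_1=1\ge h_0+h_2$, so $h_1\ge h_2$. Repeating this cyclically shows that $h_1,h_2,h_3$ have a common value $\alpha$. Row $s'$ gives $\alpha\le1/3$, and $\alpha>0$ implies $h_0=1-\alpha>0$. Likewise $g_1,g_2$ have a common value $\beta\le1/2$, and $\beta>0$ implies $g_0>0$. This proves (G3).

The named rows have values $3\alpha$, $2\alpha+\beta$ and $2\beta$. Since $2\alpha<1$ and $\beta<1$, row $d$ can be tight only if $\alpha,\beta>0$, and (G1) follows. If $s'$ and $t'$ were both tight, row $d$ would have value $7/6$. This proves (G2). □

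*Proof of Theorems 1 and 2.* The polynomial-time cases were settled in Section 3. Suppose that $W$ contains a positive number and $|W|\ge2$. Choose $a,b\in W$ with $a>0$ and $b<a$, and use the gadget $Q_{b/a}$. For the matrix $C$ of any network, the game $(aC,aI)$ is 2-sparse and has payoffs in $\{0,a,b\}$. If $W=\{a\}$ with $a>0$, use the gadget of Lemma 7, for which $(aC,aI)$ lies in $\mathcal G(W,3,3)$. In both cases Theorem 8 gives all the hardness assertions. □

**Remark 1.** For $\theta=-1$, the matrix $C$ has entries in $\{0,\pm1\}$ and at most two nonzero entries per row and column. Finding a nonzero solution of LCP$(-C,\mathbf 1)$ is then PPAD-hard, although one always exists. The only rows that are not sign-balanced are the merges $(1\ \ 1)$. Together with Lemma 3, this shows that the boundary found in [13] for the LCP is also a boundary for games.

## 6 Extension to arbitrary nondegenerate blocks

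In this section we prove Theorem 3, using standard facts about simple polytopes [14].

Let $Q$ be a block. Then $P(Q)$ is a simple polytope, and the inequalities that hold with equality somewhere on it correspond bijectively to its facets. A vertex has as many tight rows as positive coordinates, and is determined by its support and its tight rows. Releasing one of the equalities at a vertex gives an edge, and the graph of $P(Q)$ is connected. The submatrix $Q_J$ formed by a set $J$ of columns is again a block, and $P(Q_J)$ is the face of $P(Q)$ on which the other coordinates vanish.

For each column $j$, exactly one row is tight at the vertex with support $\{j\}$. We denote this row by $f(j)$; it contains the largest entry of column $j$. A vertex with support $J$ is *regular* if its set of tight rows is $f(J)$, in which case $f$ is injective on $J$. There is at most one regular vertex with support $J$, and we denote it by $z^J$. We call $Q$ *plain* if all vertices are regular. We write $J-j$ for $J\setminus\{j\}$.

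**Lemma 8.** (a) *If $Q$ is plain and $f$ is injective on $J$, then $z^J$ exists.*

(b) *$Q$ is plain if and only if $P(Q)$ is combinatorially a product of simplices.*

*Proof.* (a) We use induction on $|J|$, starting from $z^\emptyset=0$. Take $j\in J$, and leave $z^{J-j}$ along the edge that releases $z_j=0$. The other end is a vertex $z^K$ with $K\subseteq J$ and $f(K)\supseteq f(J-j)$. Injectivity gives $K\supseteq J-j$. The two ends are distinct, so $K=J$.

(b) A simple polytope is a product of simplices exactly when its facets can be divided into groups such that the vertices correspond to all ways of omitting one facet from each group. If $Q$ is plain, group each row $i$ in the image of $f$ with the facets $z_j=0$ for $j\in f^{-1}(i)$. By (a), these groups have the required property.

Conversely, suppose that such groups exist. The origin omits exactly the facets given by rows. Hence each group consists of one row $i$ and the facets $z_j=0$ for $j$ in some set $K_i$. At any vertex, either $i$ is tight and the support contains exactly one element of $K_i$, or $i$ is not tight and the support avoids $K_i$. Thus $f(j)=i$ for $j\in K_i$, and every vertex is regular. □

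**Lemma 9.** *If $Q$ is not plain, then there is a set $J$ of at least two columns such that $f$ is injective on $J$, some row lies outside $f(J)$, and every $z\in P(Q_J)$ satisfies the following:*

1. *if $j\in J$ and row $f(j)$ is tight, then $z_j>0$;*
2. *if a row outside $f(J)$ is tight, then $z_j>0$ for all $j\in J$;*
3. *the rows in $f(J)$ are not all tight.*

*Proof.* Let $J$ be inclusionwise minimal among the supports of irregular vertices. Then $|J|\ge2$, and $Q_{J-j}$ is plain for each $j\in J$. We work in $P(Q_J)$, and call a vertex *full* if its support is $J$. All other vertices are regular.

Consider an edge joining a vertex that is not full to a full one. Such an edge exists by connectivity. It releases $z_j=0$ at the vertex $z^{J-j}$ for some $j$, so it consists of the points at which the rows $f(J-j)$ are tight. In particular, $f$ is injective on $J-j$. Suppose that $f(j)=f(l)$ for some $l\in J-j$. Then $f$ is injective on $J-l$, and $f(J-l)=f(J-j)$. By Lemma 8(a), $z^{J-l}$ exists and is a third vertex on this edge, which is impossible. So $f$ is injective on $J$.

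Suppose that $z^J$ exists. Its $|J|$ edges are given by the sets $f(J-j)$, and they end at the vertices $z^{J-j}$. By the previous paragraph, every edge between a full vertex and one that is not full is among them. Hence the regular vertices are closed under adjacency. By connectivity all vertices are regular, contrary to the choice of $J$. So $z^J$ does not exist, and every full vertex has a tight row outside $f(J)$.

Properties 1–3 now hold at every vertex. Any point of $P(Q_J)$ is a convex combination, with positive weights, of vertices at which all of its tight rows are tight. Hence the properties hold at every point. □

*Proof of Theorem 3.* Suppose first that all members of $\mathcal F$ are plain. Then $C=C_{A,B}$ is, up to permutations, a direct sum of plain blocks and zero rows. The map $f$, which sends each column of $C$ to the row containing its largest entry, is a map from the index set to itself. Find a cycle $S$ of this map. Then $f$ is injective on $S$ and $f(S)=S$. By Lemma 8(a), applied to each summand, $P(C)$ has a vertex whose support and set of tight rows are both $S$. This vertex is a 0-solution, and we compute it by solving a nonsingular linear system.

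Suppose now that some $Q\in\mathcal F$ is not plain. Take $J=\{1,\dots,k\}$ from Lemma 9, and call the rows outside $f(J)$ *extra*. We build a switch gadget from $Q$ and elementary blocks as follows.

- For each column outside $J$, add a zero row and pair it with that column.
- Let $s$ be column 1 and $t$ be column $k$. Let $s'$ be row $f(k-1)$ and $t'$ be row $f(k)$. For $1\le j\le k-2$, pair column $j+1$ with row $f(j)$.
- Put the extra rows in a list. While the list has at least two rows, add a copy of $(1\ \ 1)$, pair its columns with two rows of the list, and replace these two by the row of the new copy. Let $d$ be the last remaining row.

Let $z$ be consistent. The columns of $Q$ outside $J$ vanish, so Lemma 9 applies. If $d$ is tight, or if an added column is positive, then some extra row is tight. By property 2, this implies $z_1,z_k>0$.

If $z_{j+1}>0$ for some $1\le j\le k-2$, then row $f(j)$ is tight, and $z_j>0$ by property 1. Together with the previous paragraph, this proves (G3). If $s'$ is tight, then $z_{k-1}>0$, and the same chain shows that $z_1>0$ and that $f(1),\dots,f(k-1)$ are all tight. If $t'$ is tight, then $z_k>0$. This proves (G1), and (G2) follows from property 3.

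For the matrix $C$ of any network with respect to this gadget, $(C,I)$ lies in $\mathcal G(\mathcal F)$. Theorem 8 completes the proof. □

**Remark 2.** Theorem 3 assumes nondegeneracy, while the gadgets of Section 5 are degenerate. We do not know a dichotomy for arbitrary degenerate blocks.

## 7 Extension to planar games

We now prove Theorem 4, using a switch that allows two lines to cross.

*Proof of Theorem 4.* Let $Q$ have the columns $s,t$ and the three rows

$$d:\ z_s,\qquad s':\ 2z_s-2z_t,\qquad t':\ z_t.$$

If $d$ is tight, then $z_s=1$ and $z_t\ge1/2$. If $s'$ is tight then $z_s>0$, and if $t'$ is tight then $z_t>0$. If both were tight, we would have $z_s=3/2$, violating row $d$. So $Q$ is a switch gadget with no paired columns.

Let $C$ be the matrix of a network with respect to $Q$. The game $(C,I)$ is 2-sparse and has payoffs in $\{0,1,\pm2\}$. In its graph, a switch is the path $d,s,s',t,t'$, and a merge is a path on three vertices. Each line contributes one further edge, which joins its row to its column. The maximum degree is therefore three.

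Take the network of Theorem 7. Place the paths of its gates on a horizontal line, and draw the edges of its lines as simple arcs above them. We can do this with polynomially many crossings, each involving two arcs. Cut the lines into *pieces* at the crossings.

Consider a crossing at which piece $a$ continues as $a'$, and piece $b$ continues as $b'$. Replace it by a new switch and a new merge. The switch has $t=a$, $d=a'$ and $s'=b'$. The merge has the inputs $t'$ and $b$, and its output is the input $s$ of the switch. In the graph, these two gates form the hexagon

$$\text{column } s,\quad \text{row } s',\quad \text{column } t,\quad \text{row } t',\quad \text{column } t',\quad \text{row } s,$$

with row $d$ attached to column $s$, and column $b$ attached to row $s$. The four outside edges leave the hexagon in the cyclic order $a',b',a,b$. Hence this figure or its mirror image replaces the crossing, and the new network has a planar graph.

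Let $S'$ be a nonempty closed set of the new network. At a replaced crossing, $a'\in S'$ implies $a\in S'$ by (N2). If $b'\in S'$, then $s\in S'$ and $t'\notin S'$, so $b\in S'$ by (N1). Thus, if a piece of an original line is in $S'$, so are all its earlier pieces. Let $S$ consist of the original lines whose last piece is in $S'$. The original gates have first pieces as outputs and last pieces as inputs, so $S$ is closed.

If one of the new lines $s,t'$ of a crossing is in $S'$, then so is $a$ or $b$. Hence $S'$ contains a piece, and so it contains a first piece. By (N1) and (N2), it contains an input of an original gate, and therefore $S\ne\emptyset$.

By Lemmas 1(a) and 5, an equilibrium of the planar game yields such a set $S'$. By Theorem 7, the set $S$ solves the Pure-Circuit instance. □

This crossing uses a negative payoff. We leave open the complexity of planar games with nonnegative payoffs.
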